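# The limits of convolution smoothing over pregaussian classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathbb P_n$ be the empirical measure of a sample from a compactly supported density on $\mathbb R^d$ of Hölder–Zygmund smoothness $t>0$. Given a translation invariant pregaussian class $\mathcal F$ with bounded means, we ask whether some approximate identity $\mu_n$ makes $\sqrt n(\mathbb P_n*\mu_n-\mathbb P)$ converge in law in $\ell^\infty(\mathcal F)$. If $\mu_n$ may depend on $\mathcal F$ and $\mathbb P$, this is always possible precisely when $t\ge d/2$. For $t<d/2$ the worst-case rate is $n^{-2t/(2t+d)}(\log n)^{-1/2}$, up to a factor tending to zero arbitrarily slowly. The lower bound holds almost surely for one density and one uniformly bounded class, simultaneously for all signed measures of total variation at most a small power of $n$. The same rate governs the minimax risk of linear estimators. For nonrandom approximate identities that may not depend on $\mathbb P$, we find the sharp rate as well. It is slower, and at $t=d/2$ it equals $n^{-1/2}(\log n)^{1/4}(\log\log n)^{-3/4}$.

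**Mathematics subject classification** Primary: 62G07; Secondary: 60F17

**Keywords** Smoothed empirical processes · Pregaussian classes · Linear estimators · Lower bounds

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a law $\mathbb P$ with density $p$ on $\mathbb R^d$, and write $\mathbb P_n$ for their empirical measure. The Brownian bridge $\mathbb G$ may be sample continuous on a class of functions $\mathcal F$ although $\sqrt n(\mathbb P_n-\mathbb P)$ is unbounded on it. Certain Besov balls are pregaussian but not Donsker in this way [8]. Since the atoms of $\mathbb P_n$ cause the trouble, it is natural to convolve with an approximate identity $\mu_n$ and to hope for the uniform central limit theorem (UCLT)

$$\sqrt n(\mathbb P_n*\mu_n-\mathbb P)\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal F).\tag{1}$$

Yukich [18] and van der Vaart [16] studied (1) for Donsker classes. Radulović and Wegkamp [11–13] discovered that, under regularity assumptions on $p$, smoothing can succeed for classes that are only pregaussian. Giné and Nickl [4] developed this for translation invariant classes; see [14] for related work on deconvolution. On the line, Theorem 8 of [4] treats general bounded classes and requires more than two integrable derivatives of $p$. In contrast, their Theorem 10 covers some non-Donsker Besov balls with no smoothness of $p$ at all. One might therefore suspect that every such class satisfies (1), once the smoothing is suitably adapted to it.

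Our first purpose is to show that this is false. Our second is to determine how much adapted smoothing can achieve. We consider densities of smoothness $t$ supported in a fixed cube, and translation invariant pregaussian classes with bounded means. With

$$r_n=n^{-2t/(2t+d)}(\log n)^{-1/2},$$

the results are as follows.

| Procedure | $0<t<d/2$ | $t=d/2$ | $t>d/2$ |
|---|---|---|---|
| Approximate identity chosen for $\mathcal F$ and $p$ | $r_n$ | UCLT | UCLT |
| Linear estimator chosen for $\mathcal F$ and $t$ | $r_n$ | UCLT | UCLT |
| Nonrandom approximate identity chosen for $\mathcal F$ and $t$ | $r_n\big(\frac{\log n}{\log\log n}\big)^{d/(4t+2d)}$ | $\frac{(\log n)^{1/4}}{\sqrt n(\log\log n)^{3/4}}$ | UCLT |

An entry $a_n$ means that expected error $o(a_n)$ is attainable for every class, and that no prescribed sequence of smaller order is. In the last two rows the error is maximized over a ball of densities. One class gives all the lower bounds. In the first row, the lower bound also covers kernels and bandwidths selected from the data, as long as the total variation stays below a small power of $n$. The last column is included for completeness; positive results for smooth densities go back to [4, 11–13].

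The obstruction does not lie in the estimation problem. The nonlinear truncation of Mendelson and Zinn [7] attains the rate $n^{-1/2}$ for all these classes (Remark 2); see Bartl and Mendelson [1] for a recent development of such chaining estimators. Linear estimators are known to be suboptimal for spatially inhomogeneous densities, under $L^q$ loss [3] and under Besov losses [15]. Here they fail on Hölder balls. We know of no earlier example of a pregaussian class that defeats every approximate identity.

The lower bounds compare two ways of measuring the mass $\theta$ that $\mu$ keeps at a scale $h$. Up to logarithms, an oscillating test function detects a bias $h^t|1-\theta|$, while a sum of $h^{-d/2}$ spikes placed at observations detects an error $h^{-d/2}|\theta|/n$. For the upper bounds we correct an ordinary kernel by averaging over almost periods, or by a finite-dimensional projection.

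Several tools are borrowed. Gaussian randomization followed by comparison comes from Giné and Zinn [5] and is used in [4, 11]. The random choice of frequencies in Lemma 3 is Maurey's method [10]. Finding almost periods by a pigeonhole argument is familiar from additive combinatorics [2].

Section 2 fixes the notation. Section 3 contains the example and the lower bounds, Section 4 the upper bounds, and Section 5 the proofs of the auxiliary results.

## 2 Notation and definitions

We use the maximum norm $|\cdot|$ on $\mathbb R^d$ and set $Q_a=[-a,a]^d$, $Q=Q_4$, $I=[0,1]^d$. The norm of $L^2(Q)$ is $\|\cdot\|_2$ and its unit ball is $U$. For a finite signed measure $\mu$, let $\|\mu\|$ be its total variation and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\mu|$. Integrable functions are identified with measures. We write

$$u\star v(y)=\int u(x+y)v(x)\,dx .$$

The $\varepsilon_i$ are independent random signs, independent of the sample. Constants $c,C>0$ do not depend on $n$ or on the scale index $j$, and $n$ is taken large where necessary.

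An *approximate identity* is a sequence of finite signed measures converging weakly to $\delta_0$. Necessarily $\sup_n\|\mu_n\|<\infty$. Those we construct have mass one and supports shrinking to $\{0\}$, so they are proper in the sense of [4].

A *linear estimator* has the form $\hat{\mathbb P}_nf=\mathbb P_nTf$, where $Tf(x)=\int f(y)T(x,dy)$ for a nonrandom finite signed kernel $T$ that may depend on $n$. Histograms and kernel, spline and wavelet projection estimators with nonrandom tuning parameters are examples.

For $0<t<d$, let $\mathcal C^t$ be the Banach space of continuous functions supported in $Q_2$ for which

$$\|v\|_{(t)}=\|v\|_\infty+\sup_{y\ne0}|y|^{-t}\|\Delta_y^dv\|_\infty<\infty,$$

where $\Delta_y^d$ is the difference of order $d$. This is an equivalent $B^t_{\infty\infty}$ norm, and an equivalent Hölder norm for noninteger $t$. Smoother functions belong to all these spaces. Let $\mathcal P^t$ be the set of probability densities in $\mathcal C^t$, and $\mathcal P^t(L)$ the set of those of norm at most $L$. We fix a $C^\infty$ density $p_*$, supported in $Q_2$ and equal to a constant $c_*>0$ on $I$. Its law is $\mathbb P_*$.

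For a subset $\mathcal G$ of a Hilbert space with isonormal process $W$, put $w(\mathcal G)=E\sup_{f\in\mathcal G}|W(f)|$. The space is $L^2(Q)$ unless stated otherwise. The Sudakov–Fernique inequality gives, for bounded linear maps $S$ between Hilbert spaces,

$$w(S\mathcal G)\le\|S\|\,w(\mathcal G).\tag{2}$$

For totally bounded $\mathcal G$, Sudakov's inequality and its dual [9] bound the covering numbers:

$$\log N(\mathcal G,\|\cdot\|_2,\delta)+\log N(U,\|\cdot\|_{\mathcal G},\delta)\le Cw(\mathcal G)^2/\delta^2.\tag{3}$$

See [6, Chap. 3] for these facts, and [17] for symmetrization and weak convergence. Set $\mathcal F'_\delta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2\le\delta\}$.

**Definition 1** A class $\mathcal F$ of Borel functions is *admissible* if it is translation invariant and, for some law $\mathbb P$ with a continuous density, it is $\mathbb P$-pregaussian and $\|\mathbb P\|_{\mathcal F}<\infty$.

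**Lemma 1** *An admissible class is totally bounded in $L^2(Q)$ and has $w(\mathcal F)<\infty$. As $\delta\to0$, we have $w(\mathcal F'_\delta)\to0$, and the left side of (3) with $\mathcal G=\mathcal F$ is $o(\delta^{-2})$.*

The proof is in Section 5. Finally, put $b_n=\log n$ if $t<d/2$ and $b_n=\log\log n$ if $t=d/2$, and define

$$V_n(h)=\frac{h^{-d/2}\sqrt{\log n}}{n\,b_n}.$$

Define $\tilde h_n$ and $\rho_n$ by

$$\rho_n=\tilde h_n^{\,t}(\log\log n)^{-1/2}=V_n(\tilde h_n).\tag{4}$$

Then $\rho_n$ is the rate in the third row of the table. If $t<d/2$, then $n\tilde h_n^d\le n^{-c}$. If $t=d/2$, then $n\tilde h_n^d=(\log n/\log\log n)^{1/2}$.

## 3 Lower bounds for smoothed empirical measures

Throughout this section, $\eta_n\in(0,1]$ is an arbitrary sequence tending to zero.

### 3.1 A pregaussian class

Choose $\phi\in C^\infty$, supported in $(0,1)^d$, with $\int\phi=0$ and $\int\phi^2=1$. The function $\psi=\phi\star\phi$ is smooth, even, supported in $Q_1$, and satisfies $|\psi|\le\psi(0)=1$. For $j\ge3$ and $z\in\{0,\dots,2^j-1\}^d$, put $e_{j,z}=\phi(2^j\cdot-z)$.

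The next two lemmas represent the spike $\psi(2^j\cdot)$ through correlations of bounded oscillating functions. They and Proposition 1 are proved in Section 5.

**Lemma 2** *There are signs $\xi_{j,z}$ such that the functions $u_j=\sum_z\xi_{j,z}e_{j,z}$ satisfy, for all $l\ne j$,*

$$\|u_j\star u_j-\psi(2^j\cdot)\|_\infty+\|u_j\star u_l\|_\infty+\|u_j\star p_*\|_\infty\le C\sqrt{j2^{-jd}}.$$

**Lemma 3** *There are frequencies $\omega_{j,a}\in\mathbb R^d$, $1\le a\le j^2$, with the following property. Let $\mathcal V_j$ be the family of the $2j^2$ functions $\phi(x)\cos(\omega_{j,a}\cdot x)$ and $\phi(x)\sin(\omega_{j,a}\cdot x)$, and let $\Gamma_j=j^{-2}\sum_{v\in\mathcal V_j}v\star v$. Then $\Gamma_j(0)=1$ and, for $0<t<d$,*

$$\|\Gamma_j-\psi(2^j\cdot)\|_\infty\le Cj^{-1/2},\qquad j^{-2}\sum_{v\in\mathcal V_j}\|v\|_{(t)}\le C2^{jt}.$$

Take a Hadamard matrix $(H_{az})$ of order $2^{jd}$ whose first row consists of ones. Put $u_{j,a}=\sum_zH_{az}\xi_{j,z}e_{j,z}$, so that $u_{j,1}=u_j$. Set

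$$\alpha_j=\max\Big\{\frac1{\log j},\ \sup_{n\ge2^{j/3}}\sqrt{\eta_n}\Big\},\qquad k_j=\Big\lceil\alpha_j\sqrt{2^{jd}/j}\Big\rceil .$$

Thus $\alpha_j\to0$, and $\alpha_j\ge\sqrt{\eta_n}$ whenever $2^j\le n^3$.

Let $\mathcal D_j$ consist of all translates of the functions

$$\alpha_jj^{-1/2}u_{j,a}\quad(a\le2^{jd}),\qquad\alpha_j(\log j)^{-1/2}v\quad(v\in\mathcal V_j).$$

Let $\mathcal S_j$ consist of those functions

$$g=\sum_{i=1}^{k_j}\sigma_i\chi(2^j(\cdot-x_i)),\qquad\chi\in\{\phi,\psi\},\quad\sigma_i\in\{-1,0,1\},\quad x_i\in\mathbb R^d,$$

that satisfy $\|g\|_\infty\le2\|\phi\|_\infty$. Note that $\|\phi\|_\infty\ge1$. Our class is

$$\mathcal F_*=\mathcal D\cup\mathcal S,\qquad\mathcal D=\bigcup_{j\ge3}\mathcal D_j,\qquad\mathcal S=\bigcup_{j\ge3}\mathcal S_j.$$

It depends on $(\eta_n)$ but not on $t$. It is separable in the supremum norm, so the suprema over it below are measurable.

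**Proposition 1** *The class $\mathcal F_*$ is translation invariant and bounded in $L^\infty(\mathbb R^d)$ and $L^1(\mathbb R^d)$. For every law $\mathbb P$ with a bounded, compactly supported density, $\mathcal F_*$ is $\mathbb P$-pregaussian and $\mathcal D$ is $\mathbb P$-Donsker.*

*Remark 1* Translation is equicontinuous in $L^2(\mathbb R^d)$ on each $\mathcal D_j\cup\mathcal S_j$, and the $L^2$ radii of these sets tend to zero. Hence it is equicontinuous on $\mathcal F_*$. For $d=1$, Proposition 1(d) of [4] then shows that $\mathcal F_*$ meets every requirement that Theorem 8 of [4] places on the class.

### 3.2 Arbitrary convolutions

Let $0<t<d/2$ and define

$$p_t=p_*+c_0\sum_{j\ge3}2^{-jt}u_j,$$

with $c_0>0$ so small that $p_t\ge0$. Since $\int u_j=0$ and $\|\Delta_y^du_j\|_\infty\le C\min\{1,(2^j|y|)^d\}$, we have $p_t\in\mathcal P^t$.

**Proposition 2** *Let $\mathbb P$ have density $p_t$. Suppose that*

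$$1/d<\beta<1/(2t),\qquad0<\gamma<\min\{\beta d-1,\ 1/2-\beta t\}.$$

*Choose $j=j(n)$ with $h=2^{-j}\asymp n^{-\beta}$, and put*

$$k=k_j\wedge n,\qquad g_n=\sum_{i\le k}\psi((\cdot-X_i)/h),\qquad\theta(\mu)=\int\psi(y/h)\,d\mu(y).$$

*Almost surely, $g_n\in\mathcal S_j$ for all large $n$ and, uniformly over $\|\mu\|\le n^\gamma$,*

$$(\mathbb P_n*\mu-\mathbb P)u_j=c_0h^t\big(\theta(\mu)-1+o(1)\big),\tag{5}$$

$$(\mathbb P_n*\mu-\mathbb P)g_n=\frac kn\big(\theta(\mu)+o(1)\big).\tag{6}$$

*Proof* By Lemma 2, uniformly in $y$,

$$\mathbb Pu_j(\cdot+y)=c_0h^t\psi(y/h)+O\big(\sqrt{jh^d}\big).$$

The remainder is $o(n^{-1/2})$ because $\beta d>1$. The function $y\mapsto(\mathbb P_n-\mathbb P)u_j(\cdot+y)$ vanishes outside $Q_3$ and is $C/h$-Lipschitz. Hoeffding's inequality on a grid of mesh $h/n$ and the Borel–Cantelli lemma show that its supremum norm is almost surely $O(\sqrt{\log n/n})$. Integration against $\mu$ gives (5), since $n^\gamma\sqrt{\log n/n}=o(h^t)$.

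The probability that three of $X_1,\dots,X_{k_j}$ are within mutual distance $2h$ is at most $Ck_j^3h^{2d}\le C2^{-jd/2}$. This is summable in $j$, so we may assume that there is no such triple. Then $\|g_n\|_\infty\le2$ and $g_n\in\mathcal S_j$.

Let $M(y)$ count the pairs $(i,l)$ with $i\le k$, $i<l\le n$ and $|X_l-X_i+y|\le h$. For $y'\in h\mathbb Z^d$, let $Y_l(y')$ be the indicator that $|X_l-X_i+y'|\le2h$ for some $i\le k\wedge(l-1)$. In the absence of close triples,

$$M(y)\le2\sum_{l\le n}Y_l(y')$$

for a lattice point $y'$ nearest to $y$. Given $X_1,\dots,X_{l-1}$, the mean of $Y_l(y')$ is at most $Ckh^d$. Therefore

$$E\exp\sum_{l\le n}Y_l(y')\le\exp(Cknh^d).$$

Only the $O(h^{-d})$ lattice points in $Q_5$ matter. Markov's inequality and Borel–Cantelli give, almost surely,

$$\sup_yM(y)=O(knh^d+\log n)=o(kn^{-\gamma}).$$

In the last step we used $\gamma<\beta d-1$, $\gamma<1/2$ and $k\ge\sqrt n$.

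Separating the diagonal terms,

$$n(\mathbb P_n*\mu)g_n=k\theta(\mu)+\int\sum_{i\le k}\sum_{l\ne i}\psi\Big(\frac{X_l-X_i+y}h\Big)d\mu(y).$$

The integrand is bounded in absolute value by $M(y)+M(-y)$. Also $n|\mathbb Pg_n|\le Cknh^d=o(k)$. This proves (6). ∎

**Theorem 1** *Let $0<t<d/2$, let $\mathbb P$ have density $p_t$, and let $0<\gamma<(d-2t)/(4t+2d)$. Then, almost surely,*

$$\frac1{\eta_nr_n}\ \inf_{\|\mu\|\le n^\gamma}\|\mathbb P_n*\mu-\mathbb P\|_{\mathcal F_*}\longrightarrow\infty .$$

*In particular, if $\eta_n=1/\log n$ for large $n$, then (1) fails for every approximate identity.*

*Proof* Apply Proposition 2 with $\beta=2/(2t+d)$. Eventually $k=k_j$ and $2^j\le n^3$. One of $|\theta(\mu)|$ and $|\theta(\mu)-1|$ is at least $1/2$. Testing with $\alpha_jj^{-1/2}u_j$ and with $g_n$ bounds the infimum below by

$$c\,\alpha_jj^{-1/2}\min\{h^t,\ h^{-d/2}/n\}\ge c\sqrt{\eta_n}\,r_n.\qquad∎$$

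The spikes can also be taken from the Besov balls considered in [4]. For $d=1$ and $1/2<s<1$, let $\mathcal U^s_{11}$ be the unit ball of the norm

$$\int|f|+\iint|y|^{-s-1}|f(x+y)-f(x)|\,dx\,dy .$$

**Corollary 1** *Let $d=1$, $1/2<s<1$ and $0<t<1-s$, and let $\mathbb P$ have density $p_t$. For some $\gamma>0$, almost surely for all large $n$,*

$$\inf_{\|\mu\|\le n^\gamma}\|\mathbb P_n*\mu-\mathbb P\|_{\mathcal U^s_{11}\cup\mathcal D}\ge n^{-t/(1-s+t)}/\log n .$$

*Proof* Use Proposition 2 with $\beta=1/(1-s+t)$. The Besov norm of $\psi(\cdot/h)$ is $O(h^{1-s})$, so $ck^{-1}h^{s-1}g_n\in\mathcal U^s_{11}$. By (5) and (6), the infimum is at least $c\min\{\alpha_jj^{-1/2}h^t,\ h^{s-1}/n\}$. Now use $\alpha_j\ge1/\log j$. ∎

Here $t/(1-s+t)<1/2$. If $s>5/6$, Theorem 10 of [4] provides a kernel estimator satisfying (1) on $\mathcal U^s_{11}$. On $\mathcal D$, (1) holds with $\mu_n=\delta_0$. So, unlike the Donsker property, the existence of an approximate identity satisfying (1) is not preserved by the union of two uniformly $L^1$-bounded classes.

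### 3.3 Linear estimators

Suppose that a linear estimator has risk $E\|\hat{\mathbb P}_n-\mathbb P\|_{\mathcal F_*}\le R<\infty$. Then $Tf$ is $\mathbb P$-integrable and $|\mathbb P(Tf-f)|\le R$ for $f\in\mathcal F_*$. Symmetrizing the centred variables, and then restoring their means, gives

$$E\sup_{f\in\mathcal F_*}\Big|\sum_{l\le n}\varepsilon_lTf(X_l)\Big|\le4nR+\sqrt n(R+C)\le5nR+C\sqrt n.\tag{7}$$

In the next theorem no bound on total variation is imposed. A trace takes over the role of $\theta(\mu)$.

**Theorem 2** *Let $0<t<d/2$ and $L>\|p_*\|_{(t)}$. With the infimum taken over all linear estimators,*

$$\frac1{\eta_nr_n}\ \inf_{\hat{\mathbb P}_n}\ \sup_{p\in\mathcal P^t(L)}E\|\hat{\mathbb P}_n-\mathbb P\|_{\mathcal F_*}\longrightarrow\infty .$$

*Proof* Let $R<\infty$ be the maximal risk of a linear estimator, and take $h=2^{-j}\asymp n^{-2/(2t+d)}$. For a small fixed $c_1>0$, all the functions $p_*+c_1h^tu_{j,a}$ belong to $\mathcal P^t(L)$. Subtracting the bias at $p_*$ from the bias at such a density gives

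$$c_1h^t\alpha_jj^{-1/2}\Big|\int u_{j,a}Tu_{j,a}-1\Big|\le2R .$$

Average over $a$. As the columns of $H$ are orthogonal,

$$c_1h^t\alpha_jj^{-1/2}|\theta-1|\le2R,\qquad\text{where }\theta=\sum_z\int e_{j,z}Te_{j,z}.$$

If $\theta\le1/2$, it follows that $R\ge c\sqrt{\eta_n}\,r_n$.

Suppose that $\theta>1/2$. Let $I_z=h(z+[0,1)^d)$ and $D=\sum_z1_{I_z}|Te_{j,z}|$. Then $\mathbb P_*D\ge c_*\theta/\|\phi\|_\infty\ge c$. Sample from $\mathbb P_*$, and note that $k_j\le n$. Let $J$ be the set of $i\le k_j$ for which $X_i$ lies in a cell $I_{z_i}$ containing none of $X_1,\dots,X_{i-1}$. The function

$$g=\sum_{i\in J}\varepsilon_i\,\operatorname{sign}\big(Te_{j,z_i}(X_i)\big)\,e_{j,z_i}$$

belongs to $\mathcal S_j$, and averaging over the signs yields

$$E_\varepsilon\sum_{l\le n}\varepsilon_lTg(X_l)=\sum_{i\in J}D(X_i).$$

Given that $X_i$ lies in a specified cell, the probability that an earlier observation does too is at most $c_*k_jh^d=o(1)$. So the last sum has expectation at least $ck_j$. Since $k_j/\sqrt n\to\infty$, inequality (7) gives $R\ge ck_j/n\ge c\sqrt{\eta_n}\,r_n$. ∎

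*Remark 2* Without linearity, the risk $O(n^{-1/2})$ is attainable on $\mathcal P^t(L)$ for every admissible class. This is the argument of [7, Theorem 2.3] with Lebesgue norms. The majorizing measure theorem gives $f=\sum_{s\ge1}d_s(f)$ in $L^2(Q)$, where $d_s$ takes at most $2^{2^{s+1}}$ values and $\sum_s2^{s/2}\|d_s(f)\|_2\le Cw(\mathcal F)$. Estimate $\mathbb Pd_s(f)$ by the empirical mean of $d_s(f)$ truncated at $\sqrt{n2^{-s}}\|d_s(f)\|_2$. In units of $2^{s/2}\|d_s(f)\|_2/\sqrt n$, the bias is at most $L$. By Bernstein's inequality, the fluctuation exceeds $u\ge1$ with probability at most $2e^{-cu2^s}$. A union bound and summation over $s$ give the claim.

### 3.4 Approximate identities that do not depend on the density

When the total variation is bounded, the $2j^2$ functions of Lemma 3 can replace the $2^{jd}$ functions of the last proof. A pregaussian class can accommodate so few functions at a larger amplitude, and the lower bound then reaches the critical smoothness.

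**Theorem 3** *Let $0<t\le d/2$, and let $\mu_n$ be nonrandom with $\sup_n\|\mu_n\|<\infty$. There is $p\in\mathcal P^t$ for which $\|\mathbb P_n*\mu_n-\mathbb P\|_{\mathcal F_*}$ is not $O_{\mathbb P}(\eta_n\rho_n)$.*

*Proof* Assume the contrary. Choose $h=2^{-j}\asymp\tilde h_n$ and put $s_n=\eta_n\rho_n+n^{-1/2}$. Since $\alpha_j\ge\max\{\sqrt{\eta_n},1/\log j\}$,

$$s_n=o(\alpha_j\rho_n).\tag{8}$$

Changing one observation changes the error by at most $C/n$, so its variance is $O(1/n)$. Hence $E\|\mathbb P_n*\mu_n-\mathbb P\|_{\mathcal F_*}=O(s_n)$ for each $p\in\mathcal P^t$, and also $\|p*\mu_n-p\|_{\mathcal F_*}=O(s_n)$.

(1) *The bias forces $\mu_n$ to concentrate.* Every $v\in\mathcal C^t$ supported in $I$ is a linear combination of $p_*$ and another element of $\mathcal P^t$. The uniform boundedness principle therefore gives

$$\|v*\mu_n-v\|_{\mathcal F_*}\le Cs_n\|v\|_{(t)}$$

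for all such $v$. Apply this to $v\in\mathcal V_j$, test with $\alpha_j(\log j)^{-1/2}v$, and sum. By Lemma 3, (4) and (8),

$$\Big|\int\Gamma_j\,d\mu_n-1\Big|\le\frac{Cs_n\sqrt{\log j}}{\alpha_jh^t}\to0 .$$

Consequently $\Psi_n(x)=\int\psi((x+y)/h)\,d\mu_n(y)$ satisfies $\Psi_n(0)\to1$. It is $C/h$-Lipschitz, so for a fixed $\delta\in(0,1)$,

$$\Psi_n(x)\ge1/2\qquad\text{if }|x|\le\delta h.\tag{9}$$

(2) *Clusters of observations.* Sample from $\mathbb P_*$, let $N$ be an independent Poisson variable of mean $n$, and put $\Pi=\sum_{l\le N}\varepsilon_l\delta_{X_l}$. The expected norm of a sum of i.i.d. symmetric terms is nondecreasing and subadditive in their number. Since $E\lceil N/n\rceil\le2$, (7) gives

$$E\|\Pi*\mu_n\|_{\mathcal F_*}\le Cns_n.\tag{10}$$

Choose $m\asymp h^{-d}$ points $x_a$, at mutual distances at least $3h$, such that the cubes $I_a=x_a+Q_{\delta h}$ lie in $I$. Put $q=\lceil\log n/(10b_n)\rceil$. Call $a$ good if $I_a$ contains exactly $q$ atoms of $\Pi$, all positive. These events are independent, each of probability

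$$\pi=e^{-\lambda}(\lambda/2)^q/q!,\qquad\lambda=c_*n(2\delta h)^d .$$

If $t<d/2$, then $q=1$ and $\lambda\to0$, so $m\pi\asymp n$, whereas $k_j=o(n)$. If $t=d/2$, then $2\le\lambda=o(\log n)$ and $q\log q\le(1/10+o(1))\log n$. In that case $\pi\ge n^{-1/4}$ and $m\pi\ge n^{2/3}$, whereas $k_j\le\sqrt n$. In both cases there are at least $k_j$ good indices with probability at least $1/2$. On this event let $A$ consist of the first $k_j$ of them, and otherwise let $A=\emptyset$.

Take new independent signs $\sigma_a$, and form $\Pi^\sigma$ by multiplying the restriction of $\Pi$ to each $I_a$ by $\sigma_a$. Then $\Pi^\sigma$ has the law of $\Pi$. The function $g=\sum_{a\in A}\sigma_a\psi((\cdot-x_a)/h)$ belongs to $\mathcal S_j$, and by (9),

$$E_\sigma(\Pi^\sigma*\mu_n)g=\sum_{a\in A}\int_{I_a}\Psi_n(x-x_a)\,d\Pi(x)\ge\frac q2\,\#A .$$

With (10) this gives $s_n\ge ck_jq/n\ge c\alpha_jV_n(h)\ge c\alpha_j\rho_n$, contradicting (8). ∎

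## 4 Matching upper bounds

In this section $\mathcal F$ is any admissible class, and $p$ is supported in $Q_2$ and bounded by $L$. The bounds of Section 4.1 are uniform over such $p$.

Write $v_h=h^{-d}v(\cdot/h)$. Choose an even smooth probability density $\kappa$ supported in $Q_{1/d}$, and let

$$K=\sum_{l=1}^d(-1)^{l+1}\binom dl\kappa_l,\qquad A_hf=K_h*f,\qquad R_h=p-K_h*p .$$

Then $K$ has integral one and support in $Q_1$. For $h\le1$, the function $R_h=\pm\int\Delta^d_{hy}p\ \kappa(y)\,dy$ is supported in $Q_3$, and

$$\|R_h\|_\infty\le\|p\|_{(t)}h^t.\tag{11}$$

Convolutions act on $L^2(Q)$ by extension by zero and restriction. In our constructions this truncation does not affect the values at the observations.

### 4.1 The variance term

Consider operators $Tf(x)=\int_Qf\tau_x$, where $x\mapsto\tau_x\in L^2(Q)$ is bounded and measurable. Put

$$\Lambda_n(T)=E\sup_{f\in U}\mathbb P_n(Tf)^2 .$$

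Note that $\Lambda_n^{1/2}$ is a seminorm. The suprema below reduce to countable ones by $L^2$-continuity.

**Lemma 4** *For $\mathcal G\subset L^2(Q)$, an integer $\ell\ge1$ and $N=n\ell$,*

$$E\sup_{f\in\mathcal G}|(\mathbb P_n-\mathbb P)Tf|\le\frac Cn\sqrt{\frac{N\Lambda_N(T)}{\log2\ell}}\ w(\mathcal G).\tag{12}$$

*If $\Lambda_n(T_n)=O(1)$ and $T_nf\to f$ in $L^2(\mathbb P)$ for each $f\in\mathcal F$, then $\sqrt n(\mathbb P_n-\mathbb P)T_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$.*

*Proof* Let $g_i$ be independent standard normal variables. Applying (2) conditionally to $f\mapsto(Tf(X_i))_{i\le N}$ gives

$$E\sup_{f\in\mathcal G}\Big|\sum_{i\le N}g_iTf(X_i)\Big|\le\sqrt{N\Lambda_N(T)}\,w(\mathcal G).$$

Divide the indices into $n$ blocks of length $\ell$. In each block, average out the signs of all the $g_i$ except the one of largest modulus. That modulus is independent of the retained sign and observation, and has mean at least $c\sqrt{\log2\ell}$. Two applications of Jensen's inequality bound the left side below by

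$$c\sqrt{\log2\ell}\ E\sup_{f\in\mathcal G}\Big|\sum_{i\le n}\varepsilon_iTf(X_i)\Big| .$$

Symmetrization proves (12).

For the second assertion, $\sqrt n(\mathbb P_n-\mathbb P)(T_nf-f)\to0$ in mean square, so the finite-dimensional distributions converge. Asymptotic equicontinuity for the totally bounded semimetric of $L^2(Q)$ follows from Lemma 1 and (12) with $\ell=1$ and $\mathcal G=\mathcal F'_\delta$. ∎

**Lemma 5** (a) *Let $Tf(x)=\int f(x+y)v(y)\,dy$, where $v$ is supported in $Q_1$, $\int|v|\le C$ and $\|v\|_\infty\le Cn/\log n$. Then $\Lambda_n(T)=O(1)$.*

(b) *Suppose that, for some $c>0$,*

$$nh^d\le n^{-c}\ \text{ if }t<d/2,\qquad nh^d\le\sqrt{\log n}\ \text{ if }t=d/2.\tag{13}$$

*Then $E\sup_{f\in\mathcal G}|(\mathbb P_n-\mathbb P)A_hf|\le CV_n(h)w(\mathcal G)$ for every $\mathcal G\subset L^2(Q)$.*

*Proof* The quantity $N\sup_{f\in U}\mathbb P_N(Tf)^2$ is the largest eigenvalue of the Gram matrix $(v\star v(X_i-X_l))_{i,l\le N}$. It is at most $\max_iS_i$, where $S_i=\sum_l|v\star v(X_i-X_l)|$.

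(a) Take $N=n$. Every term of $S_i$ is at most $B=Cn/\log n$. Given $X_i$, the off-diagonal terms are independent with bounded means. Thus $Ee^{S_i/B}\le e^{1+Cn/B}\le n^C$, and

$$E\max_iS_i\le B\log\sum_iEe^{S_i/B}\le Cn .$$

(b) For $v=K_h$ we have $S_i\le Ch^{-d}\,\#\{l:|X_l-X_i|\le2h\}$. The largest of these counts exceeds an integer $q\ge1$ with probability at most $N(CNh^d/q)^q$. Hence

$$N\Lambda_N(A_h)\le Ch^{-d}\big(q+N^2(CNh^d/q)^q\big).$$

If $t<d/2$, take $\ell=\lceil n^{c/2}\rceil$ and a large constant $q$, to obtain $N\Lambda_N\le Ch^{-d}$. If $t=d/2$, take $\ell=\lceil(\log n)^{1/4}\rceil$ and $q=\lceil20\log n/\log\log n\rceil$. Then $(CNh^d/q)^q\le(\log n)^{-q/5}\le n^{-4}$, so $N\Lambda_N\le Ch^{-d}q$. In both cases (12) gives the result. ∎

We now add a correction to the kernel estimator.

**Proposition 3** *Let $B_n$ be operators of the above form that are contractions of $L^2(Q)$. Assume that $\Lambda_n(B_n)=O(1)$ uniformly in $p$, and that $\|B_nf-f\|_2\to0$ for each $f\in\mathcal F$. Put $T_n=B_n+A_h(1-B_n)$. Then*

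$$\mathbb P(f-T_nf)=\int(f-B_nf)R_h.\tag{14}$$

*If $h=(\log n/n)^{1/d}$, then $\sqrt n(\mathbb P_n-\mathbb P)T_n\rightsquigarrow\mathbb G$. If (13) holds, then*

$$E\sup_{f\in\mathcal F}|(\mathbb P_n-\mathbb P)T_nf|=o(V_n(h)).$$

*Proof* The identity $1-T_n=(1-A_h)(1-B_n)$ gives (14), and shows that $T_nf\to f$ in $L^2(\mathbb P)$. Moreover,

$$\Lambda_n(T_n)^{1/2}\le\Lambda_n(B_n)^{1/2}+2\Lambda_n(A_h)^{1/2}.$$

So the limit theorem follows from Lemmas 4 and 5(a).

Under (13), the term $B_n$ contributes $O(n^{-1/2})$, by (12) with $\ell=1$. For the other term, write each $f\in\mathcal F$ as an element of a fixed finite $\delta$-net plus an element of $\mathcal F'_\delta$. The net contributes at most $C_\delta n^{-1/2}$, by a variance bound. The remainder contributes at most $CV_n(h)w(\mathcal F'_\delta)$, by Lemma 5(b) and (2). Since $\sqrt nV_n(h)\to\infty$, it suffices to let $n\to\infty$ and then $\delta\to0$. ∎

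### 4.2 Reduction of the bias

**Theorem 4** *Let $\mathcal F$ be admissible.*

(a) *Let $0<t\le d/2$ and $p\in\mathcal P^t$. There is an approximate identity, depending on $\mathcal F$, $t$ and $p$, that satisfies (1) if $t=d/2$, and $E\|\mathbb P_n*\mu_n-\mathbb P\|_{\mathcal F}=o(r_n)$ if $t<d/2$.*

(b) *Let $0<t\le d/2$. There are linear estimators, depending only on $\mathcal F$ and $t$, with the following properties. If $t=d/2$, then $\sqrt n(\hat{\mathbb P}_n-\mathbb P)\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$ for all $p\in\mathcal P^t$. If $t<d/2$, then for every $L$,*

$$\sup_{p\in\mathcal P^t(L)}E\|\hat{\mathbb P}_n-\mathbb P\|_{\mathcal F}=o(r_n).$$

(c) *Let $0<t\le d/2$. There is an approximate identity, depending only on $\mathcal F$ and $t$, such that for every $L$,*

$$\sup_{p\in\mathcal P^t(L)}E\|\mathbb P_n*\mu_n-\mathbb P\|_{\mathcal F}=o(\rho_n).$$

(d) *If $p\in\mathcal P^t$ for some $t>d/2$, then (1) holds with $\mu_n=K_h$ and $h=(\log n/n)^{1/d}$.*

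*Proof* Part (d) follows from Lemmas 4 and 5(a), since (11) makes the bias $O(h^t)=o(n^{-1/2})$.

For (a) and (b), take $h=n^{-2/(2t+d)}$ if $t<d/2$, and $h=(\log n/n)^{1/d}$ if $t=d/2$. In the first case $h^t/\sqrt{\log n}=V_n(h)=r_n$. In the second, $h^t/\sqrt{\log n}=n^{-1/2}$. It is therefore enough to find $B_n$ as in Proposition 3 for which (14) is $o(h^t/\sqrt{\log n})$ uniformly in $f$. For (c), take $h=\tilde h_n$. By (4), a bias $o(h^t/\sqrt{\log\log n})$ is enough.

In (a) and (c) we shall select a Borel set $S\subset J_n=[0,1/\log n]^d$ that occupies a fraction at least $n^{-1/4}$ of $J_n$. Fix $y'\in S$, let $\nu_n$ be the uniform density on $S-y'$, and put

$$B_nf(x)=\int f(x+y)\nu_n(y)\,dy .$$

We have $\|\nu_n\|_\infty\le n^{1/4}(\log n)^d$. So Lemma 5(a) and the continuity of translation in $L^2$ verify the hypotheses of Proposition 3. Furthermore $\mathbb P_nT_nf=(\mathbb P_n*\mu_n)f$, where

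$$\mu_n=\nu_n+K_h-K_h*\nu_n .$$

These measures have mass one, bounded total variation and supports shrinking to $\{0\}$.

*Part* (a). By Lemma 1, there is $\delta_n=o((\log n)^{-1/2})$ such that at most $n^{1/4}$ balls of $\|\cdot\|_{\mathcal F}$-radius $\delta_n$ cover $U$. The map $y\mapsto R_h(\cdot-y)$ is continuous from $J_n$ into $\|R_h\|_2U$. By the pigeonhole principle, there is a set $S$ of the required size such that

$$\|R_h(\cdot-y)-R_h(\cdot-y')\|_{\mathcal F}\le2\delta_n\|R_h\|_2\qquad(y,y'\in S).$$

The seminorm $\|\cdot\|_{\mathcal F}$ is translation invariant. Translating by $y'$ and averaging over $y$, we find that the bias is

$$\|R_h-R_h*\nu_n\|_{\mathcal F}\le2\delta_n\|R_h\|_2\le C\delta_nh^t .$$

*Part* (c). By Lemma 1, there are $\delta_n=o((\log\log n)^{-1/2})$ and a $\delta_n$-net $f_1,\dots,f_N\in\mathcal F$ of $\mathcal F$ with $N\le\sqrt{\log n}$. For $y\in J_n$ and each $i$, record the first net element within $\delta_n$ of $f_i(\cdot+y)\in\mathcal F$. There are at most $N^N\le n^{1/4}$ possible records. Let $S$ be a set of largest measure on which the record is constant. Approximating $f\in\mathcal F$ by a net element gives

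$$\|f(\cdot+y)-f(\cdot+y')\|_{L^2(Q_3)}\le4\delta_n\qquad(y,y'\in S).$$

Apply this to $f(\cdot-y')\in\mathcal F$ and average over $y$. We obtain $\|B_nf-f\|_{L^2(Q_3)}\le4\delta_n$. By (11) and (14), the bias is at most $CL\delta_nh^t$.

*Part* (b). Choose $\delta_n=o((\log n)^{-1/2})$ and a $\delta_n$-net of $\mathcal F$ with at most $n^{1/4}$ elements. Let $(\varphi_i)$ be an orthonormal basis of its span in $L^2(Q)$, and put

$$\Phi=\sum_i\varphi_i^2,\qquad\Omega_n=\{x\in Q:\Phi(x)\le\sqrt n\},\qquad B_nf=1_{\Omega_n}\sum_i\langle f,\varphi_i\rangle\varphi_i .$$

These operators are contractions. By Markov's inequality, $Q\setminus\Omega_n$ has measure at most $n^{-1/4}$. Hence

$$\|f-B_nf\|_2\le\delta_n+\|f1_{Q\setminus\Omega_n}\|_2\to0,\qquad\sup_{f\in\mathcal F}\|f-B_nf\|_{L^1(Q)}\le C(\delta_n+n^{-1/8}).$$

The second bound and (11) give the required bias, uniformly on $\mathcal P^t(L)$.

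Finally, $\Lambda_n(B_n)$ is the expected operator norm of the matrix $\big(\mathbb P_n(1_{\Omega_n}\varphi_i\varphi_l)\big)_{i,l}$. Its mean has norm at most $L$. Its expected squared Hilbert–Schmidt distance from its mean is at most $n^{-1}\mathbb P(1_{\Omega_n}\Phi^2)\le1$. Thus $\Lambda_n(B_n)\le L+1$, and Proposition 3 applies. ∎

*Remark 3* Part (a) is an existence statement rather than a statistical procedure. At $t=d/2$, Theorem 3 shows that its dependence on $p$ cannot be removed within nonrandom approximate identities, while part (b) shows that it can be removed within linear estimators. We make no claim about densities of unbounded support, or about the mean integrated squared error of these estimators.

## 5 Remaining proofs

### 5.1 Proof of Lemma 1

Say that a subset of a Hilbert space has property (G) if, for every $\eta>0$, it is contained in $\mathcal A+\mathcal G$ with $\mathcal A$ finite and $w(\mathcal G)<\eta$. Property (G) is equivalent to total boundedness together with $w(\mathcal F'_\delta)\to0$. One direction follows by taking a net. For the other, the radius of $\mathcal G$ is at most $C\eta$, and projection onto the span of $\mathcal A$ gives, by (2),

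$$w(\mathcal F'_\delta)\le\delta\sqrt{\#\mathcal A}+2\eta .$$

Property (G) is preserved by finite sums and, by (2), by bounded linear maps.

Let $\mathbb P$ be as in Definition 1, and let $g$ be standard normal and independent of $\mathbb G$. The process $\mathbb G(f)+g\mathbb Pf$ is isonormal on $L^2(\mathbb P)$, with bounded uniformly continuous paths on $\mathcal F$. So $\mathcal F$ has property (G) in $L^2(\mathbb P)$. The density is bounded below on some cube $J$, so $\{f1_J:f\in\mathcal F\}$ has property (G) for Lebesgue measure. By translation invariance, the same is true for each translate of $J$. Finitely many essentially disjoint translates cover $Q$, which proves (G) in $L^2(Q)$.

Finally, if $\mathcal F\subset\mathcal A+\mathcal F'_\eta$ with $\mathcal A$ finite, then (3) bounds both entropies of $\mathcal F$ by $C_\eta\log(1/\delta)+Cw(\mathcal F'_\eta)^2/\delta^2$ for small $\delta$. Multiply by $\delta^2$, and let $\delta\to0$ and then $\eta\to0$. ∎

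### 5.2 Proofs of Lemmas 2 and 3

*Proof (Lemma 2)* Suppose that the signs below level $j$ have been fixed. Choose those at level $j$ independently at random, and put $m=2^{jd}$.

For $v\in\{p_*,u_3,\dots,u_{j-1}\}$ and fixed $y$, the variable $u_j\star v(y)$ is a Rademacher sum with $m$ coefficients of size at most $C/m$. It exceeds $A\sqrt{j/m}$ in absolute value with probability at most $2e^{-cA^2j}$. As a function of $y$, it is $C2^j$-Lipschitz and supported in $Q_3$. Take a union bound over $v$ and over a grid of mesh $2^{-j}/m$. For a large constant $A$, all these correlations are uniformly $O(\sqrt{j/m})$ with probability at least $3/4$.

Next,

$$u_j\star u_j(y)=\sum_{s\in\mathbb Z^d}c(s)\psi(2^jy-s),\qquad c(s)=\frac1m\sum_{z-z'=s}\xi_{j,z}\xi_{j,z'}.$$

Here $c(0)=1$. For $s\ne0$, the pairs $\{z,z'\}$ are the edges of a union of disjoint paths, so the products are independent signs. At most $2^dm$ values of $s$ occur. Hoeffding's inequality gives $\max_{s\ne0}|c(s)|\le C\sqrt{j/m}$ with probability at least $3/4$. For each $y$, at most $3^d$ terms of the expansion are nonzero.

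Fix signs for which both events occur, and continue by induction. The bound for $l>j$ follows from $u_j\star u_l(y)=u_l\star u_j(-y)$, because $j2^{-jd}$ is decreasing. ∎

*Proof (Lemma 3)* Let $\zeta$ have density $|\hat\phi|^2$, where the Fourier transform is unitary. Then $\zeta$ has moments of all orders and $E\cos(\zeta\cdot y)=\psi(y)$. Take independent copies $\zeta_1,\dots,\zeta_{j^2}$, and put $\omega_{j,a}=2^j\zeta_a$. With probability at least $3/4$,

$$j^{-2}\sum_a(1+|\zeta_a|)^d\le C.\tag{15}$$

On this event, $G(y)=j^{-2}\sum_a\cos(\omega_{j,a}\cdot y)$ is $C2^j$-Lipschitz. Hoeffding's inequality on a grid of mesh $4^{-j}$ shows that, with positive probability, both (15) and

$$\sup_{y\in Q_1}|G(y)-\psi(2^jy)|\le Cj^{-1/2}$$

hold. Fix such an outcome.

The addition formula gives $\Gamma_j=\psi G$. Since $\psi$ vanishes outside $Q_1$ and equals $1+O(2^{-j})$ on the support of $\psi(2^j\cdot)$, the first bound follows. If $v\in\mathcal V_j$ has frequency $\omega_{j,a}$, then

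$$\|\Delta_y^dv\|_\infty\le C\min\big\{1,\ (2^j(1+|\zeta_a|)|y|)^d\big\}.$$

Thus $\|v\|_{(t)}\le C2^{jt}(1+|\zeta_a|)^t$, and (15) gives the second bound. ∎

### 5.3 Proof of Proposition 1

Translation invariance and uniform boundedness hold by construction. Boundedness in $L^1$ follows from $k_j2^{-jd}\le C$.

We use the following standard consequence of Dudley's chaining bound. Let $N\ge2$, and consider at most $N$ separable processes indexed by a fixed cube of dimension at most $d+1$. Suppose that their values have subgaussian norm at most $\sigma$, and their increments between $s$ and $s'$ have subgaussian norm at most $\sigma N|s-s'|$. The supremum of the absolute value of each process exceeds $C\sigma(\sqrt{\log N}+u)$ with probability at most $2e^{-u^2}$. By a union bound and integration, the overall supremum $Y^*$ satisfies

$$E\big(Y^*-C'\sigma\sqrt{\log N}\big)_+\le\sigma/N.\tag{16}$$

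Let $Z$ be either the isonormal process of $L^2(\mathbb P)$ or $\sqrt n(\mathbb P_n-\mathbb P)$. Both are subgaussian with respect to the supremum norm, uniformly in $n$. As $\mathbb P$ has compact support, only translations in a fixed cube matter. We apply (16) to the two parts of $\mathcal D_j$.

- For the translates of $\alpha_jj^{-1/2}u_{j,a}$, take $N=2^{jd}$ and $\sigma=C\alpha_jj^{-1/2}$.
- The translates of $v\in\mathcal V_j$ have the form $\phi(x+y)\cos(\omega_{j,a}\cdot x+\vartheta)$. They are Lipschitz in $(y,\vartheta)$ with a constant independent of the frequency. For their multiples in $\mathcal D_j$, take $N=j^2$ and $\sigma=C\alpha_j(\log j)^{-1/2}$.

In both cases $\sigma\sqrt{\log N}\le C\alpha_j$, and $1/N$ is summable in $j$. Therefore

$$E\sup_{j\ge J}\|Z\|_{\mathcal D_j}\le C\sup_{j\ge J}\alpha_j\longrightarrow0\qquad(J\to\infty).\tag{17}$$

For the isonormal process we also have

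$$\|Z\|_{\mathcal S_j}\le k_j\sup_{x,\chi}\big|Z\big(\chi(2^j(\cdot-x))\big)\big| .$$

The density is bounded, so (16) applies to the right side with $N=2^{jd}$ and $\sigma=Ck_j2^{-jd/2}\le C\alpha_jj^{-1/2}$. For this process, (17) thus holds with $\mathcal S_j$ in place of $\mathcal D_j$.

For fixed $J$, the functions in $\bigcup_{j<J}(\mathcal D_j\cup\mathcal S_j)$ have uniformly bounded derivatives up to order $d$. They form a Donsker class for the compactly supported law $\mathbb P$ [17, Sect. 2.7.1]. Together with the Gaussian tail bounds, this gives property (G) for $\mathcal F_*$ in $L^2(\mathbb P)$, so $\mathcal F_*$ is pregaussian. Together with (17) for the empirical process, it gives asymptotic tightness on $\mathcal D$, so $\mathcal D$ is Donsker. ∎
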